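# Iterated Regularization for Density Ratio Estimation with Neural Networks: Each Step Gains Exactly $d+1$ Derivatives

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterated Tikhonov regularization has been proposed as a remedy for saturation in density ratio estimation. Its theory concerns kernel methods, and for networks with trained features there has been only experimental evidence. We determine its exact saturation level for two-layer ReLU networks on the sphere $\mathbb S^d$ in the mean-field scaling. Both layers are trained, and the movement of the neurons does not vanish as the width and the sample size $N$ grow. If the scale of the random initialization exceeds a constant, then $t$ steps estimate an even density ratio of Sobolev smoothness $s\ge d+4$ with error of order $N^{-2\sigma/(2\sigma+d)}$, where $\sigma=\min\{s,t(d+1)\}$. This is the minimax rate as soon as $t\ge s/(d+1)$. Conversely, if $s\ge t(d+1)$, then for every non-constant ratio no value of the regularization parameter gives a faster rate. The iterates can be computed in polynomial time for fixed $d$, and their parameters can be chosen from the data.

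## 1. Introduction

Let $P$ and $Q$ be probability measures, observed through samples of sizes $m$ and $n$. We want to estimate $\beta:=\mathrm dP/\mathrm dQ$. A standard approach models $\beta$ as $g(f_\theta)$, with a fixed function $g$, and fits the parameter $\theta$ by minimizing a penalized Bregman divergence $B_F(\beta,g(f_\theta))$ (Sugiyama et al., 2012). Up to constants, this divergence is the risk of a binary loss with components $\ell_+,\ell_-$ (Menon & Ong, 2016).

**Example 1.** Our results cover the following four choices.

- KuLSIF: $\ell_+(v)=-v$, $\ell_-(v)=v^2/2$ and $g(v)=v$.
- Logistic loss: $\ell_\pm(v)=\log(1+e^{\mp v})$ and $g(v)=e^v$.
- Exponential loss: $\ell_\pm(v)=e^{\mp v}$ and $g(v)=e^{2v}$.
- Square loss: $\ell_\pm(v)=(1\mp v)^2$ and $g(v)=(1+v)/(1-v)$.

A method *saturates* if its error rate stops improving once the regularity of $\beta$ passes some level. Gruber et al. (2024) propose to avoid this by the iteration
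$$
\theta^{k}\in\operatorname*{arg\,min}_\theta\ B_F(\beta,g(f_\theta))+\frac\lambda2\|\theta-\theta^{k-1}\|^2,\qquad k=1,\dots,t. \tag{1}
$$
They state upper bounds for kernel models, in which $f_\theta$ is linear in $\theta$. They also find in an experiment that iteration helps neural networks, and they point out that their theory stops at the kernel regime.

This leaves two questions. Does Eq. (1) saturate when the features are trained? Does increasing $t$ remove the saturation? The existing theory of two-layer ReLU networks answers neither. Tangent kernel arguments require the movement of the neurons to vanish in the limit. The known rates for norm-penalized networks allow movement, but they stop at $N^{-(d+3)/(2d+3)}$, where $N=m+n$, however smooth the target is.

We answer both questions for two-layer networks in the mean-field scaling:

- We show that $t$ steps exploit up to $t(d+1)$ derivatives of $\beta$. Finitely many steps therefore give the minimax rate, without logarithmic factors, at arbitrarily high smoothness (Theorem 1).
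- We show that $t$ steps exploit no more than that. The lower bound holds for each individual pair $P\ne Q$ and for every $\lambda$ (Theorem 2).
- We show that the inner weights turn by angles bounded away from zero on average (Proposition 1). We also give a polynomial-time solver (Section 4.1) and an adaptive choice of the parameters (Corollary 1).

The results concern antipodally symmetric distributions on a sphere. They require an initialization scale above a constant, which depends on neither the sample size nor the width.

## 2. Related Work

Rates for Bregman density ratio estimation are given by Zellinger et al. (2023) for kernels and by Kato & Teshima (2021) for networks of controlled size. Holzmann & Meister (2026) obtain minimax rates with local polynomials, assuming no smoothness of the individual densities. Gruber et al. (2024) derive their bounds for Eq. (1) from Beugnot et al. (2021). We do not use those bounds. Li et al. (2023) prove a saturation lower bound for kernel ridge regression, an estimator that is linear in the labels.

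Minimax rates transfer from kernels to networks when the network stays close to its linearization (Hu et al., 2021; Nitanda & Suzuki, 2021; Zhou et al., 2026). In our normalization, this *lazy* regime is the limit in which the initialization scale tends to infinity (Chizat et al., 2019). We keep the scale fixed, as in the mean-field models of Chizat & Bach (2018) and Mei et al. (2018).

For norm-penalized shallow ReLU networks on a ball, Parhi & Nowak (2023) and Yang & Zhou (2024) prove the rate $N^{-(d+3)/(2d+3)}$ up to logarithms. Li et al. (2026) extend it to powers of the ReLU and note that it misses the Sobolev minimax rate at high smoothness. Mao & Xu (2025) and Liu et al. (2026) prove that ReLU approximation rates saturate as functions of the width. This is consistent with Theorem 1, because our width is at least $N$ and the penalty alone controls the variance.

On the level of neuron distributions, Eq. (1) is the scheme of Jordan et al. (1998), run for a few very large steps. The closest analytic result is due to Chizat et al. (2026). For even targets on the sphere, they prove local convergence of the mean-field ReLU gradient flow, at rates that improve with Sobolev regularity. They treat the population square loss at infinite width, with neurons of one sign. The explicit map from trained weights back to reference weights, on which our Lemma 3 rests, also appears in arXiv:2612.09583.

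Our comparison inequality adapts the argument of Engl et al. (1989) for nonlinear Tikhonov regularization; see Scherzer (1993) for the iterated method. That theory assumes a small source element. Here we construct a source element for every step, starting from Sobolev regularity.

## 3. Notation

**Class probability estimation.** Let $\mathcal X=\mathbb S^d\subset\mathbb R^{d+1}$ with $d\ge1$, and let $\tau$ be the uniform probability measure on $\mathcal X$. As in Gruber et al. (2024), we regard the pooled data $(x_i,y_i)_{i=1}^N$ as an i.i.d. sample from a measure $\rho$. Under $\rho$, the label $y$ is uniform on $\{\pm1\}$, and $x$ has law $P$ if $y=1$ and $Q$ if $y=-1$. We write $\rho_N$ for the empirical measure and put
$$
\mathcal R(f):=\rho[\ell_y(f(x))],\qquad \widehat{\mathcal R}(f):=\rho_N[\ell_y(f(x))].
$$

Throughout, $\ell_\pm$ are convex and smooth on $\mathbb R$, with $\ell_+''+\ell_-''>0$. We assume that $\ell_+'<0<\ell_-'$ on an open interval $I$, and that $g:=-\ell_-'/\ell_+'$ maps $I$ onto $(0,\infty)$. Then $g'>0$ on $I$, and $f^*:=g^{-1}(\beta)$ minimizes $\mathcal R$. All losses in Example 1 have these properties.

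**Learning with two-layer networks.** For $M$ neurons $\theta_j=(a_j,w_j)\in\mathbb R\times\mathbb R^{d+1}$, let
$$
f_\theta(x):=\frac1M\sum_{j=1}^M a_j\,|w_j\cdot x|,\qquad \|\theta\|^2:=\frac1M\sum_{j=1}^M|\theta_j|^2 .
$$
Since $|v|=\mathrm{ReLU}(v)+\mathrm{ReLU}(-v)$, this is a ReLU network with neurons tied in pairs. Every bias-free two-layer ReLU network is the sum of such a function and a linear function. For this reason we consider even densities.

**Sobolev norms.** We write $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(\tau)$. If $u$ has spherical harmonic components $u^{(i)}$, then $\|u\|_\gamma^2:=\sum_i(1+i)^{2\gamma}\|u^{(i)}\|_{L^2(\tau)}^2$. Sobolev norms on $\mathbb R^{d+2}$ are written $\|\cdot\|_{H^\gamma}$.

## 4. Iterated Regularization

The following identity links Eq. (1) to the data.

**Lemma 1** (Menon & Ong, 2016). *Let $B_F$ be the Bregman divergence associated with the loss. If $f$ takes values in $I$, then $B_F(\beta,g(f))=2(\mathcal R(f)-\mathcal R(f^*))$.*

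We therefore measure errors by $\mathcal E(f):=2(\mathcal R(f)-\mathcal R(f^*))$, which is defined for every bounded $f$.

Fix a scale $A>0$, and let $\Theta:=\{\theta:|\theta_j|\le 2A\text{ for all }j\}$. Starting from a random $\theta^0\in\Theta$, step $k$ approximately minimizes
$$
J_k(\theta):=\widehat{\mathcal R}(f_\theta)+\frac\lambda2\|\theta-\theta^{k-1}\|^2,\qquad\theta\in\Theta. \tag{2}
$$

### 4.1 Algorithmic Realization

The objective $J_k$ is not convex, but it suffices to optimize one neuron at a time. Call $\theta^k\in\Theta$ *admissible* if no change of a single neuron within $\Theta$ lowers $J_k$ by more than $M^{-2}$. Exact minimizers are admissible. All our results hold for any measurable choice of admissible iterates $\theta^1,\dots,\theta^t$.

**Lemma 2.** *If $\theta^k$ is admissible, then $J_k(\theta^k)\le\min_\Theta J_k+C/M$, where $C$ depends only on $A$ and the loss.*

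For $\lambda\le1$, an admissible point is found as follows. Start at $\theta^{k-1}$ and fix a $(c/M)$-net of the ball of radius $2A$. As long as possible, replace one neuron by a net point so that $J_k$ drops by at least $M^{-2}/2$. This stops after $O(M^2)$ replacements, each of which needs $O(M^{d+3})$ evaluations of $J_k$. Since $J_k$ is $O(1/M)$-Lipschitz in each neuron, the output is admissible for a small enough constant $c$.

## 5. Learning Theoretic Analysis

The tangent kernel changes during training, so we state regularity directly in terms of the densities.

**Assumption 1** (regularity). Let $s\ge d+4$, $s':=\max\{s-d-1,(d+1)/2\}$ and $\Lambda>1$. The measures $Q$ and $P$ have even densities $q$ and $\beta q$ with respect to $\tau$, and
$$
\Lambda^{-1}\le\beta,q\le\Lambda,\qquad\|\beta\|_s\le\Lambda,\qquad\|q\|_{s'}\le\Lambda .
$$

The next assumption allows, for example, a smoothly truncated Gaussian initialization.

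**Assumption 2** (initialization). The width satisfies $M\ge N$. The vectors $\theta_j^0/A$ are i.i.d. and independent of the data. Their density $\pi_0(a,w)$ is smooth, depends only on $|a|$ and $|w|$, and has compact support in $\{w\ne0,\ a^2+|w|^2\le1\}$.

**Theorem 1** (iteration overcomes saturation). *Let $t\ge1$. There is a constant $A_0$, depending only on $d,s,t,\Lambda,\pi_0$ and the loss, with the following property. Let Assumptions 1 and 2 hold, let $A\ge A_0$, and put $\sigma:=\min\{s,t(d+1)\}$. For $\delta\in(0,1)$ and $N^{-\frac{d+1}{2d+1}}\le\lambda\le1$, with probability at least $1-\delta$,*
$$
\mathcal E(f_{\theta^t})\le C\Big(\lambda^{\frac{2\sigma}{d+1}}+\frac{\lambda^{-\frac d{d+1}}}{N}\Big).
$$
*Here $C$ depends only on $A$, $\delta$ and the quantities that determine $A_0$. In particular,*
$$
\lambda=N^{-\frac{d+1}{2\sigma+d}}\quad\text{gives}\quad\mathcal E(f_{\theta^t})\le 2C\,N^{-\frac{2\sigma}{2\sigma+d}}. \tag{3}
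$$

The cap $t(d+1)$ is attained on every problem that is smooth enough to reach it.

**Theorem 2** (exact saturation level). *In the setting of Theorem 1, let $s\ge t(d+1)$ and fix any pair $P\ne Q$. For every $\delta\in(0,1)$ there are $c>0$ and $N_0$ such that, for all $N\ge N_0$, $M\ge N$ and $\lambda>0$, with probability at least $1-\delta$,*
$$
\mathcal E(f_{\theta^t})\ge c\,N^{-\frac{2t(d+1)}{2t(d+1)+d}} .
$$

The rate in Eq. (3) is reached while the features change.

**Proposition 1.** *In the setting of Theorem 1, let $P\neq Q$ and choose $\lambda$ as in Eq. (3). There is $c>0$ such that, with probability tending to one as $N\to\infty$,*
$$
\frac1M\sum_{j=1}^M|w_j^t|^2\,|w_j^0|^2\sin^2\angle(w_j^t,w_j^0)\ge c .
$$

Gruber et al. (2024) single out the choice of $t$ and $\lambda$ as an open issue. In our setting, validation is enough. Use half of the data to compute $f_{\theta^t}$ for all $A,t\in\{1,\dots,\lceil\log N\rceil\}$ and all $\lambda=2^{-i}\in[1/N,1]$. Clip each candidate to $[g^{-1}(1/\Lambda),g^{-1}(\Lambda)]$. Let $\hat f$ be the candidate with the least empirical risk on the other half.

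**Corollary 1.** *Under Assumptions 1 and 2, for every $s\ge d+4$ and $\delta\in(0,1)$ and all large $N$, we have $\mathcal E(\hat f)\le CN^{-2s/(2s+d)}$ with probability at least $1-\delta$.*

**Remark 1.** The rate $N^{-2s/(2s+d)}$ is minimax under Assumption 1. For $Q=\tau$ the problem is density estimation over a Sobolev ball. The classical lower bound (Tsybakov, 2009, Chapter 2) applies, with the perturbing bumps placed in antipodal pairs.

**Remark 2.** The exponent in Eq. (3) is the one stated for kernels by Gruber et al. (2024), with capacity index $\alpha=(d+1)/d$ and source index $r=s/(d+1)-\frac12$. It exceeds $(d+3)/(2d+3)$ whenever $t\ge2$ or $d\ge2$. For smooth positive densities, the best exponent of $t$ steps is exactly $2t(d+1)/(2t(d+1)+d)$, so every additional step improves the rate by a power of $N$.

**Remark 3.** The proof of Theorem 1 constructs a smooth path of neuron distributions that almost solves the population version of Eq. (2). It then shows that the iterates stay near this path. For Theorem 2, a smaller error would force $\lambda$ to be small and the neurons to be spread out. The optimality conditions of these neurons would then make a rough noise field agree locally with polynomials, which is unlikely.

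## 6. Conclusion and Future Work

For mean-field two-layer ReLU networks on the sphere, $t$ steps of iterated regularization saturate at smoothness exactly $t(d+1)$. Thus saturation occurs with trained features, and iteration removes it.

Our proofs do not cover initialization scales below $A_0$, where the smooth path may not exist. They also leave open biases, domains with boundary, deeper networks, and gradient-based solvers for Eq. (2).

## A. Proof of Theorem 1

Constants $c,C$ may change from line to line and never depend on $N$, $M$ or $\lambda$. In Sections A.1 and A.2 they do not depend on $A$ either. We put
$$
\nu:=\frac{d+3}2,\qquad\mu:=s-\nu>\frac{d+2}2+1,\qquad L:=\lambda^{-1/(d+1)} .
$$
The $L^2(\tau)$-gradient of the risk is $\nabla\mathcal R(f)=\frac12q\,(\beta\ell_+'(f)+\ell_-'(f))$, and it vanishes at $f^*$. On uniformly bounded sets of functions, $\nabla\mathcal R$ is Lipschitz in $\|\cdot\|_0$ and $\mathcal R$ is strongly convex. In particular, $\mathcal E(f)\asymp\|f-f^*\|_0^2$ on such sets.

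### A.1 Transport of Neurons

For even $u$, let $(Ku)(w):=\int|w\cdot x|\,u(x)\,\mathrm d\tau(x)$. On the sphere, $K$ multiplies harmonics of even degree $i$ by a number of modulus $\asymp(1+i)^{-\nu}$ (Bach, 2017, Appendix D.2). Hence $\|Ku\|_{\gamma+\nu}\asymp\|u\|_\gamma$.

Fix a compact neighbourhood $U$ of $\operatorname{supp}\pi_0$ inside $\{w\neq0,\ a^2+|w|^2\le4\}$. Fix also $\chi\in C_c^\infty(\{w\ne0\})$ with $\chi=1$ near $U$. Define
$$
V_u(a,w):=a\,(Ku)(w),\qquad Su:=\chi V_u,\qquad(W\pi)(x):=\int a\,|w\cdot x|\,\pi(a,w)\,\mathrm da\,\mathrm dw .
$$
In polar coordinates, $W\pi$ is a constant times $K$ applied to the even part of $\omega\mapsto\iint a\,r^{d+1}\pi(a,r\omega)\,\mathrm da\,\mathrm dr$. So, for $\gamma\ge0$ and $\pi$ supported in $U$,
$$
\|Su\|_{H^\gamma}\le C\|u\|_{\gamma-\nu},\qquad\|W\pi\|_{\gamma+\nu}\le C\|\pi\|_{H^\gamma}. \tag{4}
$$
Moreover, $W\pi_0=0$ by symmetry in $a$.

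Let $Tu:=-W\operatorname{div}(\pi_0\nabla Su)$. Integration by parts gives
$$
\langle Tu,u'\rangle=\int\pi_0\,\nabla V_u\cdot\nabla V_{u'}=c_1\langle Ku,Ku'\rangle+c_2\langle\nabla_{\mathbb S}Ku,\nabla_{\mathbb S}Ku'\rangle,
$$
with $c_1=\int(a^2+|w|^2)\pi_0$ and $c_2=\int a^2\pi_0$. Thus $T$ is diagonal in the even harmonics, and
$$
\|Tu\|_\gamma\asymp\|u\|_{\gamma-d-1}. \tag{5}
$$

**Lemma 3.** *Let $r$ be small enough. Let $\pi$ be a smooth, compactly supported probability density and $u$ a smooth even function, with $\|\pi-\pi_0\|_{H^\mu}\le r$ and $\|u\|_{s-d-1}\le r$. Then $\Xi_u:=\mathrm{id}-\nabla Su$ is a diffeomorphism of $\mathbb R^{d+2}$ that moves points by at most $Cr$. Let $\pi^u:=(\pi\circ\Xi_u)\det D\Xi_u$ be the image of $\pi$ under $\Xi_u^{-1}$, and put*
$$
E(\pi,u):=\pi^u-\pi+\operatorname{div}(\pi_0\nabla Su).
$$
*Then:*

*(a) $\|E(\pi,u)\|_{H^\mu}\le C\big(\|\pi-\pi_0\|_{H^\mu}+\|u\|_{s-d-1}^2\big)$.*

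*(b) $\|E(\pi,u)\|_{H^\gamma}\le Cr\,\|u\|_{\gamma+2-\nu}$ for $0\le\gamma\le\mu-1$.*

*Proof.* Put $V:=Su$. By Eq. (4), $\|V\|_{H^{\mu+2}}\le C\|u\|_{s-d-1}$. For small $r$ we get $\|\nabla^2V\|_\infty\le\frac12$, so $\Xi_{\kappa u}$ is a diffeomorphism for every $\kappa\in[0,1]$.

We use two standard facts. First, $H^{\mu-1}$ and $H^\mu$ are algebras, and multiplication by an element of $H^{\mu-1}$ is bounded on $H^\gamma$ for $0\le\gamma\le\mu-1$. Second, let $i>(d+2)/2+1$ be an integer. Composition with a diffeomorphism $\Xi$ is then bounded on $L^2$ and on $H^i$, with norms controlled by $\|\Xi-\mathrm{id}\|_{H^i}$ and $\inf\det D\Xi$ (Inci et al., 2013, Section 2). Taking $i=\lceil\mu\rceil$ and interpolating, composition with $\Xi_{\kappa u}$ is uniformly bounded on $H^\gamma$ for $0\le\gamma\le\mu$.

It follows that $\det D\Xi_{\kappa u}-1$ and $\operatorname{cof}D\Xi_{\kappa u}-\mathrm{Id}$ have $H^\mu$-norm at most $C\|u\|_{s-d-1}$. The same holds for
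$$
\phi\circ\Xi_{\kappa u}-\phi=-\int_0^\kappa(\nabla\phi\circ\Xi_{\kappa'u})\cdot\nabla V\,\mathrm d\kappa'
$$
when $\phi$ is $\pi_0$ or one of its first derivatives.

Differentiating $\pi^{\kappa u}$ in $\kappa$ gives $E(\pi,u)=b_1\cdot\nabla V+b_2:\nabla^2V$, where
$$
b_1=\int_0^1\!\big[\nabla\pi_0-(\nabla\pi\circ\Xi_{\kappa u})\det D\Xi_{\kappa u}\big]\mathrm d\kappa,\qquad
b_2=\int_0^1\!\big[\pi_0\,\mathrm{Id}-(\pi\circ\Xi_{\kappa u})\operatorname{cof}D\Xi_{\kappa u}\big]\mathrm d\kappa .
$$
Both have $H^{\mu-1}$-norm at most $Cr$, which proves (b). If $\pi=\pi_0$, both have $H^\mu$-norm at most $C\|u\|_{s-d-1}$, which proves (a) in that case. The general case of (a) follows from
$$
E(\pi,u)-E(\pi_0,u)=\big((\pi-\pi_0)\circ\Xi_u\big)\det D\Xi_u-(\pi-\pi_0).\qquad\square
$$

### A.2 A Smooth Comparison Path

**Lemma 4.** *Let $A$ be large enough and $\lambda\le1$. There are smooth even functions $u_1,\dots,u_t$ such that the densities $\pi_k:=(\pi_{k-1})^{u_k}$ are supported in $U$ and, with $\bar f_k:=A^2W\pi_k$:*

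*(i) $\|u_k\|_{s-d-1}+\|\pi_k-\pi_0\|_{H^\mu}\le CA^{-2}$.*

*(ii) $\|\nabla\mathcal R(\bar f_k)+\lambda u_k\|_0\le CL^{-s}$.*

*(iii) $\lambda\|u_k\|_0+\|\bar f_k-f^*\|_0\le CL^{-\min\{s,k(d+1)\}}$.*

*Proof.* Let $\Pi$ be the projection onto the harmonics of even degree $i$ with $1+i\le L$. For even $u$ and $\gamma\le\gamma'$,
$$
\|\Pi u\|_{\gamma'}\le L^{\gamma'-\gamma}\|u\|_\gamma,\qquad\|u-\Pi u\|_\gamma\le L^{\gamma-\gamma'}\|u\|_{\gamma'}. \tag{6}
$$

*Inverting the gradient.* By the implicit function theorem, for small $\|v\|_\infty$ the pointwise equation $\nabla\mathcal R(f^*+\Gamma(v))=v$ has a solution $\Gamma(v)=v\,\tilde\Gamma(\beta,q,v)$. Here $\tilde\Gamma$ is a smooth function of three real variables. Smooth functions preserve bounded sets in Sobolev spaces of order above $d/2$. Hence $\|f^*\|_s\le C$, and $\|\tilde\Gamma(\beta,q,v)\|_{s'}\le C$ when $\|v\|_{s'}$ is small. In that case
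$$
\|\Gamma(v)\|_\gamma\le C\|v\|_\gamma\qquad(0\le\gamma\le s'). \tag{7}
$$
If $u=\Pi u$, then $\|\lambda u\|_{s'}\le\|u\|_{s-d-1}$ by Eq. (6). So Eq. (7) applies to $v=-\lambda u$ whenever $\|u\|_{s-d-1}$ is small.

*Construction and (i).* We look for $u_k$ in the range of $\Pi$ with
$$
\Pi\bar f_k=\Pi\big(f^*+\Gamma(-\lambda u_k)\big). \tag{8}
$$
Since $W\pi_k=W\pi_{k-1}+Tu_k+WE(\pi_{k-1},u_k)$, this asks for a fixed point of
$$
u\mapsto T^{-1}\Pi\Big[A^{-2}\big(f^*+\Gamma(-\lambda u)\big)-W(\pi_{k-1}-\pi_0)-WE(\pi_{k-1},u)\Big].
$$
Assume inductively that $\|\pi_{k-1}-\pi_0\|_{H^\mu}\le CA^{-2}$. By Eqs. (6) and (7), $\|\Pi\Gamma(-\lambda u)\|_s\le C\|u\|_{s-d-1}$. Together with Eqs. (4), (5) and Lemma 3(a), this shows that the image of a small $u$ has $\|\cdot\|_{s-d-1}$-norm at most $C'(A^{-2}+\|u\|_{s-d-1}^2)$.

For large $A$, the map therefore sends the ball of radius $2C'A^{-2}$ in the finite-dimensional range of $\Pi$ continuously into itself. Brouwer's theorem gives $u_k$, and Lemma 3(a) gives the bound on $\pi_k$. Each of the $t$ steps moves the support by $O(A^{-2})$, so all supports stay in $U$.

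*Proof of (ii).* By (i) and Eq. (4), $\|\bar f_k\|_s\le C$. Eq. (8) says that $\Pi$ annihilates $\bar f_k-f^*-\Gamma(-\lambda u_k)$. By Eqs. (6) and (7),
$$
\|\bar f_k-f^*-\Gamma(-\lambda u_k)\|_0\le CL^{-s}+CL^{-(s-d-1)}\lambda\|u_k\|_{s-d-1}\le CL^{-s}. \tag{9}
$$
The Lipschitz property of $\nabla\mathcal R$ now gives (ii).

*Proof of (iii).* Let $\gamma_k:=\max\{s-k(d+1),0\}$. We show by induction that
$$
\lambda\|u_k\|_{\gamma_k}\le CL^{\gamma_k-s}. \tag{10}
$$
For $k=1$ this follows from (i). For $k\ge2$, put $\gamma:=\gamma_k+d+1$, so that $\nu\le\gamma\le s-1$ and $\gamma\ge\gamma_{k-1}$. Subtracting Eq. (8) at $k-1$ from Eq. (8) at $k$ gives
$$
Tu_k=-\Pi WE(\pi_{k-1},u_k)+A^{-2}\,\Pi\big(\Gamma(-\lambda u_k)-\Gamma(-\lambda u_{k-1})\big).
$$
Take the norm $\|\cdot\|_\gamma$ and use Lemma 3(b) with Eqs. (4)–(7):
$$
\|u_k\|_{\gamma_k}\le CA^{-2}\|u_k\|_{\gamma_k}+CL^{\gamma-\gamma_{k-1}}\lambda\|u_{k-1}\|_{\gamma_{k-1}} .
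$$
For large $A$ the first term on the right is absorbed. Thus $\|u_k\|_{\gamma_k}\le CL^{\gamma-s}$, which is Eq. (10). Statement (iii) follows from Eqs. (7), (9) and (10). $\square$

### A.3 Empirical Processes

For a class $\mathcal F$ with envelope $\bar\varphi\le1$, let
$$
\mathcal J(r):=\sup_{\rho'}\int_0^r\sqrt{1+\log\mathcal N\big(\epsilon\|\bar\varphi\|_{L^2(\rho')},\mathcal F,L^2(\rho')\big)}\,\mathrm d\epsilon .
$$
Here $\mathcal N$ is the covering number, and $\rho'$ ranges over finitely supported probability measures. Suppose that $\|\varphi\|_{L^2(\rho)}\le r\|\bar\varphi\|_{L^2(\rho)}$ on $\mathcal F$, with $r\le1$. Then van der Vaart & Wellner (2011, Theorem 2.1) show that
$$
\mathbb E\sup_{\varphi\in\mathcal F}|(\rho_N-\rho)\varphi|\le\frac{C\,\mathcal J(r)\,\|\bar\varphi\|_{L^2(\rho)}}{\sqrt N}\Big(1+\frac{\mathcal J(r)}{r^2\sqrt N\,\|\bar\varphi\|_{L^2(\rho)}}\Big). \tag{11}
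$$

Call a class *tame* if it is bounded by $C$ and $\log\mathcal N(\epsilon,\mathcal F,L^2(\rho'))\le C\epsilon^{-2d/(d+1)}$ for all $\rho'$. Tameness is preserved by sums, products and pointwise Lipschitz maps. Apply Eq. (11), with a constant envelope, to a tame class whose members have $L^2(\rho)$-norm at most $Cr$. This gives
$$
\mathbb E\sup_{\varphi\in\mathcal F}|(\rho_N-\rho)\varphi|\le C\,r^{\frac1{d+1}}N^{-1/2}\qquad\text{for }N^{-\frac{d+1}{4d+2}}\le r\le1. \tag{12}
$$

Let $\mathcal C$ be the set of mixtures of the functions $\pm x_l\mathbf 1\{w\cdot x>0\}$, where $w\in\mathbb R^{d+1}$ and $x_l$ is a coordinate of $x$.

**Lemma 5.** *The class $\mathcal C$ is tame, and $f_\theta-f_{\theta'}\in C\|\theta-\theta'\|\,\mathcal C$ for all $\theta,\theta'\in\Theta$.*

*Proof.* Normalizing $w_{d+1}\in\{1,-1,0\}$ splits the sets $\{w\cdot x>0\}$ into three classes of VC dimension at most $d$. Their $L^2$ covering numbers are therefore at most $C\epsilon^{-2d}$. If a bounded class has covering numbers $O(\epsilon^{-v})$, then its closed convex hull has entropy $O(\epsilon^{-2v/(v+2)})$. For these two facts, see van der Vaart & Wellner (1996, Theorems 2.6.4 and 2.6.9). Taking $v=2d$ proves tameness.

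Let $(a_\kappa,w_\kappa)$ be the segment from $(a',w')$ to $(a,w)$. Then
$$
a|w\cdot x|-a'|w'\cdot x|=\int_0^1\operatorname{sgn}(w_\kappa\cdot x)\,\big[(a-a')w_\kappa+a_\kappa(w-w')\big]\cdot x\,\mathrm d\kappa .
$$
The vector in brackets has length at most $2A\,|(a,w)-(a',w')|$. Averaging over the neurons proves the second claim. $\square$

### A.4 The Iterates Follow the Path

Put $\bar\theta^0:=\theta^0$ and $\bar\theta_j^k:=A\,\Xi_{u_k}^{-1}(\bar\theta_j^{k-1}/A)$. The vectors $\bar\theta_j^k/A$, $j\le M$, are i.i.d. with density $\pi_k$ and independent of the data. In particular, $\bar\theta^k\in\Theta$. Since $V_u$ is positively homogeneous of degree two,
$$
\bar\theta_j^k-\bar\theta_j^{k-1}=\nabla V_{u_k}(\bar\theta_j^k),\qquad\mathbb E\|f_{\bar\theta^k}-\bar f_k\|_0^2\le C/M. \tag{13}
$$

We claim that for large $A$, all $\bar\vartheta\in AU$ and all $\vartheta=(a,w)\in\mathbb R^{d+2}$,
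$$
|V_{u_k}(\vartheta)-V_{u_k}(\bar\vartheta)-\nabla V_{u_k}(\bar\vartheta)\cdot(\vartheta-\bar\vartheta)|\le\tfrac14|\vartheta-\bar\vartheta|^2,\qquad
|\nabla V_{u_k}(\vartheta)-\nabla V_{u_k}(\bar\vartheta)|\le|\vartheta-\bar\vartheta|, \tag{14}
$$
where the second inequality requires $w\ne0$. By homogeneity, we may rescale to $\bar\vartheta\in U$. If $\vartheta$ is near $\bar\vartheta$, use Taylor's theorem. Otherwise $|\vartheta-\bar\vartheta|\ge c$, and each term can be bounded separately. Either way, both inequalities hold with the constant $C\|Ku_k\|_{C^2(\mathbb S^d)}\le C\|u_k\|_{s-d-1}$, where $C$ does not depend on $A$. This constant is $O(A^{-2})$. We now fix $A_0$ so that Lemma 4 and Eq. (14) hold for $A\ge A_0$.

**Lemma 6.** *Let $1\le L\le N^{1/(2d+1)}$ and $\varepsilon:=L^{-s}+\sqrt{L^d/N}$. With probability at least $1-\delta$, for all $k\le t$,*
$$
\|f_{\theta^k}-\bar f_k\|_0+\sqrt\lambda\,\|\theta^k-\bar\theta^k\|\le C\varepsilon .
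$$

*Proof.* Let $\Delta_k(\theta)^2:=\|f_\theta-f_{\bar\theta^k}\|_0^2+\lambda\|\theta-\bar\theta^k\|^2$, and let
$$
X_k(\theta):=\big|(\rho_N-\rho)[\ell_y(f_\theta)-\ell_y(f_{\bar\theta^k})]\big| .
$$
Condition on $\theta^0$. By Lemma 5, the functions $\frac{\sqrt\lambda}{r}(\ell_y(f_\theta)-\ell_y(f_{\bar\theta^k}))$ with $\Delta_k(\theta)\le r$ form a tame class, uniformly in $r$ and $\lambda$. Their $L^2(\rho)$-norms are at most $C\sqrt\lambda$. So Eq. (12) gives
$$
\mathbb E\sup_{\Delta_k(\theta)\le r}X_k(\theta)\le Cr\sqrt{L^d/N}\le Cr\varepsilon .
$$
Apply Markov's inequality at the radii $r=2^i\varepsilon$, $i\ge0$, with thresholds $C2^{3i/2}\varepsilon^2$, and apply it also to Eq. (13). With probability at least $1-\delta$, for all $k\le t$ and $\theta\in\Theta$,
$$
X_k(\theta)\le C\big(\varepsilon^2+\varepsilon^{1/2}\Delta_k(\theta)^{3/2}\big),\qquad\|f_{\bar\theta^k}-\bar f_k\|_0\le C\varepsilon .
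$$

Work on this event. Write $D^k:=\theta^k-\bar\theta^k$, $v_k:=f_{\theta^k}-f_{\bar\theta^k}$ and $\Delta_k:=\Delta_k(\theta^k)$. Strong convexity and Lemma 4(ii) give
$$
\mathcal R(f_{\theta^k})-\mathcal R(f_{\bar\theta^k})\ge-\lambda\langle u_k,v_k\rangle-C\varepsilon\|v_k\|_0+c\|v_k\|_0^2 .
$$
Note that $\langle u_k,v_k\rangle=\frac1M\sum_j[V_{u_k}(\theta_j^k)-V_{u_k}(\bar\theta_j^k)]$. By Eqs. (13) and (14),
$$
\begin{aligned}
\tfrac12\|\theta^k-\theta^{k-1}\|^2-\tfrac12\|\bar\theta^k-\theta^{k-1}\|^2
&=\tfrac12\|D^k\|^2+\frac1M\sum_jD_j^k\cdot\big(\nabla V_{u_k}(\bar\theta_j^k)-D_j^{k-1}\big)\\
&\ge\tfrac14\|D^k\|^2+\langle u_k,v_k\rangle-\|D^k\|\,\|D^{k-1}\| .
\end{aligned}
$$
Add $\lambda$ times this inequality to the previous one. The terms $\lambda\langle u_k,v_k\rangle$ cancel. By Lemma 2, $J_k(\theta^k)-J_k(\bar\theta^k)\le C/M\le C\varepsilon^2$. Therefore
$$
c\Delta_k^2\le C(\varepsilon+\Delta_{k-1})\Delta_k+C\varepsilon^2+C\varepsilon^{1/2}\Delta_k^{3/2}.
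$$
Hence $\Delta_k\le C(\varepsilon+\Delta_{k-1})$, and $\Delta_0=0$ finishes the proof. $\square$

Lemmas 6 and 4(iii) give $\|f_{\theta^t}-f^*\|_0\le C(L^{-\sigma}+\sqrt{L^d/N})$ with probability at least $1-\delta$. This is Theorem 1. $\blacksquare$

## B. Proof of Theorem 2

Put
$$
h:=N^{-\frac1{2t(d+1)+d}},\qquad\varepsilon_*:=h^{t(d+1)}=(Nh^d)^{-1/2},\qquad\omega:=\sqrt{h/N}=\varepsilon_*h^{(d+1)/2}.
$$
Note that $h\ge N^{-1/(3d+2)}\ge N^{-1/5}$. Let $e_k:=\|f_{\theta^k}-f^*\|_0$.

Suppose the theorem fails for some $\delta$. Then there are a sequence $N\to\infty$, corresponding choices of $M$, $\lambda$ and iterates, and events $\mathcal A_N$ of probability greater than $\delta$ on which $e_t=o(\varepsilon_*)$ uniformly. All $O_P$ and $o_P$ statements below are restricted to $\mathcal A_N$.

**Step 1: $\lambda$ is small.** By Lemma 5, the class $\{\ell_y'(f_\theta)\varphi:\theta\in\Theta,\ \varphi\in\mathcal C\}$ is tame. By Eq. (12), $\rho_N-\rho$ is uniformly $O_P(N^{-1/2})$ on it.

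Suppose that $\|\theta^k-\theta^{k-1}\|\ge N^{-1/2}$. Move $\theta^k$ a distance $N^{-1/2}$ toward $\theta^{k-1}$, and call the result $\theta'$. The penalty in $J_k$ drops by at least $\frac\lambda2N^{-1/2}\|\theta^k-\theta^{k-1}\|$. By convexity and Lemma 5, the empirical risk rises by at most
$$
\rho_N\big[\ell_y'(f_{\theta'})(f_{\theta'}-f_{\theta^k})\big]\le CN^{-1/2}\big(e_k+O_P(N^{-1/2})\big).
$$
Lemma 2 then gives $\lambda\|\theta^k-\theta^{k-1}\|\le Ce_k+O_P(N^{-1/2})$.

We also have $e_{k-1}\le e_k+C\|\theta^k-\theta^{k-1}\|$. So, whether or not the step is longer than $N^{-1/2}$,
$$
e_{k-1}\le C(1+\lambda^{-1})\big(e_k+O_P(N^{-1/2})\big).
$$
Iterating gives $e_0\le C(1+\lambda^{-1})^t\big(e_t+O_P(N^{-1/2})\big)$. Now $e_0\to\|f^*\|_0$ in probability, and $\|f^*\|_0>0$ because $P\ne Q$. Since $N^{-1/2}=o(\varepsilon_*)$, we conclude that $\lambda=o(h^{d+1})$. Equivalently, $Lh\to\infty$.

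**Step 2: an equation at the neurons.** If $L\le N^{1/(2d+1)}$, let $u:=u_t$ and let $\bar\theta^k$ be as in Section A.4. Otherwise let $u:=0$ and $\bar\theta^t=\bar\theta^{t-1}:=\theta^0$. Write $D^k:=\theta^k-\bar\theta^k$. In both cases $\bar\theta_j^t-\bar\theta_j^{t-1}=\nabla V_u(\bar\theta_j^t)$, and
$$
\lambda\|u\|_0=o(\varepsilon_*),\qquad\lambda\big(\|D^t\|+\|D^{t-1}\|\big)=o_P(\omega). \tag{15}
$$
In the first case this follows from Lemmas 4(iii) and 6, because $\sqrt\lambda\,\varepsilon=L^{-s-(d+1)/2}+(LN)^{-1/2}=o(\omega)$. In the second case $\lambda\le N^{-1/2-1/(4d+2)}=o(\omega)$, and $\Theta$ is bounded.

The function $a^*:=K^{-1}f^*$ is even and non-zero. It is continuous because $\mu>d/2$. Choose coordinates and $b_0\le\frac14$ so that $|a^*|\ge c$ at the directions of all vectors $(b,1)$ with $b\in[-b_0,b_0]^d$. Define
$$
\Omega w:=(w_{d+1},0,\dots,0,-w_1),\qquad\varphi_w(x):=\operatorname{sgn}(w\cdot x)\,x\cdot\Omega w,\qquad Y(w):=\rho_N[\ell_y'(f_{\theta^t})\varphi_w].
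$$
Thus $\varphi_w$ is the derivative of $|w\cdot x|$ along the rotations $e^{\alpha\Omega}$. As a function of $w$, it is even and positively homogeneous of degree one.

Consider a neuron $(a_j,w_j)$ of $\theta^t$ with $w_j\ne0$. Rotating $w_j$ stays within $\Theta$. Let
$$
\psi(\alpha):=a_j\,\rho_N\big[\ell_y'(f_{\theta^t})\,|e^{\alpha\Omega}w_j\cdot x|\big]+\tfrac\lambda2|e^{\alpha\Omega}w_j-w_j^{t-1}|^2 .
$$
By Taylor's theorem, the rotation changes $J_t$ by at most $(\psi(\alpha)-\psi(0))/M+C/M^2$. Admissibility thus gives $\psi\ge\psi(0)-C/M$.

Let $\alpha_j$ minimize $\psi(\alpha)+hN^{-1/2}|\alpha|$, and put $\tilde w_j:=e^{\alpha_j\Omega}w_j$. Then $|\alpha_j|\le C/(h\sqrt N)$, so $|\alpha_j|=o(h)$ and $\lambda|\alpha_j|=o(\omega)$. At $\alpha_j$, the right derivative of $\psi$ is at least $-hN^{-1/2}$ and the left derivative is at most $hN^{-1/2}$. Almost surely, no hyperplane through the origin contains more than $d$ sample points. The kinks therefore contribute at most $C/N$, and
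$$
\big|a_jY(\tilde w_j)+\lambda(\tilde w_j-w_j^{t-1})\cdot\Omega\tilde w_j\big|\le hN^{-1/2}+C/N=o(\omega).
$$
By the second inequality in Eq. (14),
$$
\tilde w_j-w_j^{t-1}=a_j\nabla Ku(\tilde w_j)+O\big(|D_j^t|+|D_j^{t-1}|+|\alpha_j|\big).
$$
Also, $\nabla Ku(w)\cdot\Omega w=\langle u,\varphi_w\rangle$.

Next, let $\xi:=\ell_y'(f^*(x))$. Then $\mathbb E[\xi\mid x]=0$ and $c\le|\xi|\le C$. With $Z(w):=\rho_N[\xi\varphi_w]$,
$$
Y(w)=Z(w)+\langle\nabla\mathcal R(f_{\theta^t}),\varphi_w\rangle+(\rho_N-\rho)\big[(\ell_y'(f_{\theta^t})-\xi)\varphi_w\big].
$$
Apply Eq. (12) to the functions $(\ell_y'(f_\theta)-\xi)\varphi_w$ with $\|f_\theta-f^*\|_0\le\varepsilon_*$ and $|w|\le2A$, taking $r=\max\{\varepsilon_*,N^{-(d+1)/(4d+2)}\}$. It shows that the last term is uniformly $O_P(N^{-1/2}\max\{h^t,N^{-1/(4d+2)}\})=o_P(\omega)$.

Put $G(w):=\langle\nabla\mathcal R(f_{\theta^t})+\lambda u,\varphi_w\rangle$. On the sphere, $G$ is a first derivative of $K(\nabla\mathcal R(f_{\theta^t})+\lambda u)$. Combining the last three displays with Eq. (15), we obtain
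$$
\frac1M\sum_{j:\,w_j\neq0}|a_j|\,|(Z+G)(\tilde w_j)|=o_P(\omega),\qquad\|G\|_{(d+1)/2}\le C(e_t+\lambda\|u\|_0)=o(\varepsilon_*). \tag{16}
$$

**Step 3: the neurons are spread out.** Write $Z(b)$, $G(b)$ and $\varphi_b$ for the values at $w=(b,1)$. Place $\asymp h^{-d}$ disjoint cubes of side $h$ in $[-b_0,b_0]^d$, and call them *cells*. Divide each cell into subcubes of side $\eta h$. The integer $1/\eta$ does not depend on $N$ and is chosen in Step 4.

Say that neuron $j$ sits at $b$ if $\tilde w_j$ is a non-zero multiple of $(b,1)$. Call a subcube *light* if $\frac1M\sum|a_j||w_j|$, summed over the neurons that sit in it, is less than $c_0(\eta h)^d$. Let $\mathsf v$ be the total volume of the light subcubes.

Put a rescaled copy of a fixed smooth bump, with values in $[0,1]$, in the middle half of each light subcube. Regard the sum $\Psi$ of these bumps as an even function on the sphere. Interpolating between integer orders gives $\|\Psi\|_\nu\le C(\eta h)^{-\nu}\mathsf v^{1/2}$. Since $|\alpha_j|=o(h)$, a neuron whose direction $w_j/|w_j|$ lies in the support of a bump sits in the corresponding subcube. For a small enough constant $c_0$, it follows that
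$$
|\langle f_{\theta^t},K^{-1}\Psi\rangle|=\Big|\frac1M\sum_ja_j|w_j|\,\Psi\Big(\frac{w_j}{|w_j|}\Big)\Big|\le c_0\mathsf v,\qquad
|\langle f^*,K^{-1}\Psi\rangle|=|\langle a^*,\Psi\rangle|\ge2c_0\mathsf v .
$$
Hence $c_0\mathsf v\le Ce_t(\eta h)^{-\nu}\mathsf v^{1/2}$. As $t(d+1)\ge\nu$, this gives $\mathsf v=o(1)$.

In each subcube that is not light, mark a neuron position at which $|Z+G|$ is least. By Eq. (16), the sum of $(\eta h)^d|Z+G|$ over the marked points is $o_P(\omega)$.

Since $(d+1)/2>d/2$, the Bramble–Hilbert lemma (Dupont & Scott, 1980) bounds the uniform distance of a function on the unit cube from the polynomials of degree at most $d$ by its $H^{(d+1)/2}$-seminorm. Rescale this to each cell $B$ and sum. We obtain polynomials $p_B$ of degree at most $d$ with
$$
\sum_B\|G-p_B\|_{L^\infty(B)}^2\le Ch\,\|G\|_{(d+1)/2}^2=o(h^{-d}\omega^2).
$$
Consequently, all but a fraction $o_P(1)$ of the cells $B$ have the following property:
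$$
\text{every subcube of }B\text{ contains a point at which }|Z+p_B|\le2\eta\omega. \tag{17}
$$

**Step 4: the noise is too rough for Eq. (17).** For a cell $B=b_B+[0,h]^d$, put
$$
\zeta(v):=\frac{Z(b_B+hv)-Z(b_B)}{\omega}\quad(v\in[0,1]^d),\qquad
\mathsf D\zeta:=\sum_{i=0}^{d+1}(-1)^i\binom{d+1}i\zeta\Big(\frac{i}{d+1},0,\dots,0\Big).
$$
Let $\operatorname{osc}\zeta$ be the largest oscillation of $\zeta$ on a rescaled subcube.

Suppose Eq. (17) holds. Then some polynomial $p$ of degree at most $d$ satisfies $|\zeta+p|\le2\eta$ at a point of each rescaled subcube. Since $\|\nabla p\|_\infty\le C\|p\|_\infty$, for small $\eta$ we get $\|p\|_\infty\le2(\|\zeta\|_\infty+2\eta)$. As $\mathsf Dp=0$,
$$
|\mathsf D\zeta|\le2^{d+1}\|\zeta+p\|_\infty\le C\big(\operatorname{osc}\zeta+\eta+\eta\|\zeta\|_\infty\big). \tag{18}
$$
We show that Eq. (18) has small probability, uniformly over the cells. This part of the argument is not restricted to $\mathcal A_N$.

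*The right side is small.* We have $\varphi_b(x)=\operatorname{sgn}((b,1)\cdot x)\,(x_1-b_1x_{d+1})$, and so
$$
|\varphi_b-\varphi_{b'}|\le C|b-b'|+C\,\mathbf 1\{|(b',1)\cdot x|\le|b-b'|\}.
$$
The class $\{\xi(\varphi_b-\varphi_{b'}):b,b'\in B\}$ is a fixed function times a semialgebraic family of bounded complexity. It is therefore a VC class, and $\mathcal J(r)\le Cr\sqrt{\log(e/r)}$. It has a bounded envelope with second moment $\asymp h$. Its members with $b,b'$ in a common subcube have second moment at most $C\eta h$. Since $Nh\to\infty$, Eq. (11) yields
$$
\mathbb E\|\zeta\|_\infty\le C,\qquad\mathbb E\operatorname{osc}\zeta\le C\sqrt{\eta\log(1/\eta)}+o(1).
$$

*The left side is not small.* We have $\mathsf D\zeta=\omega^{-1}\rho_N[\xi\Phi]$, where $\Phi=\sum_i(-1)^i\binom{d+1}i\varphi_{b^i}$ and $b^i=b_B+(\frac{ih}{d+1},0,\dots,0)$. Consider the points $x$ with $|x_1|\ge\frac12$ at which $(b^0,1)\cdot x$ and $(b^1,1)\cdot x$ have opposite signs. They form a fixed fraction of a wedge of angle $\asymp h$, so they have probability at least $ch$.

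At such a point, the sign of $(b^i,1)\cdot x$ is the same for all $i\ge1$. The factor $x_1-b_1^ix_{d+1}$ is affine in $i$, so its difference of order $d+1$ vanishes. Hence $|\Phi(x)|=2|x_1-b_1^0x_{d+1}|\ge\frac12$, and
$$
\operatorname{Var}(\mathsf D\zeta)=\rho[\xi^2\Phi^2]/h\ge c .
$$
The variable $\mathsf D\zeta$ is a sum of i.i.d. centred terms bounded by $C/\sqrt{Nh}$. The Berry–Esseen theorem therefore gives $\mathbb P(|\mathsf D\zeta|\le\eta^{1/4})\le C\eta^{1/4}+o(1)$.

*Conclusion.* By these bounds and Markov's inequality, a given cell satisfies Eq. (18) with probability at most $C\eta^{1/4}\sqrt{\log(1/\eta)}+o(1)$. Fix $\eta$ so that this is at most $\delta/4$ for large $N$. Then the probability that at least half of the cells satisfy Eq. (18) is at most $\delta/2$. By Step 3, that probability is at least $\mathbb P(\mathcal A_N)-o(1)\ge\delta-o(1)$. This is a contradiction. $\blacksquare$

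## C. Optimization Error, Feature Movement and Parameter Choice

*Proof of Lemma 2.* The argument is the averaging device of greedy approximation (Barron, 1993). Write $\theta=\theta^k$, and let $\theta'\in\Theta$. Replacing $\theta_j$ by $\theta_j'$ changes the network by a function $v_j$ with $\|v_j\|_\infty\le C/M$, and $\sum_jv_j=f_{\theta'}-f_\theta$. Admissibility and Taylor's theorem give
$$
-\frac1{M^2}\le\rho_N[\ell_y'(f_\theta)v_j]+\frac C{M^2}+\frac\lambda{2M}\big(|\theta_j'-\theta_j^{k-1}|^2-|\theta_j-\theta_j^{k-1}|^2\big).
$$
Sum over $j$. By convexity, $\rho_N[\ell_y'(f_\theta)(f_{\theta'}-f_\theta)]\le\widehat{\mathcal R}(f_{\theta'})-\widehat{\mathcal R}(f_\theta)$. Hence $J_k(\theta)\le J_k(\theta')+C/M$. $\square$

*Proof of Proposition 1.* The quantity in the statement equals $H(\theta^t)$, where $H(\theta):=\frac1M\sum_j|w_j\wedge w_j^0|^2$ is Lipschitz on $\Theta$. Lemma 6 gives $\|\theta^t-\bar\theta^t\|=O_P(L^{-\sigma+(d+1)/2})=o_P(1)$. For $k\ge2$, Eq. (13) and Lemma 4(iii) give $\|\bar\theta^k-\bar\theta^{k-1}\|\le C\|u_k\|_0\to0$. By Eq. (13) and the law of large numbers,
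$$
H(\theta^t)=A^4\int a^2|w|^2\,\big|\nabla_{\mathbb S}Ku_1(w/|w|)\big|^2\,\pi_1(a,w)\,\mathrm da\,\mathrm dw+o_P(1).
$$
Suppose the integral tends to zero along a subsequence. By Lemma 4(i) and compact embedding, we may assume that $Ku_1\to p$ in $C^2$. Then $\pi_1$ converges uniformly to a density $\pi$, and $A^2W\pi=f^*$ by Lemma 4(iii).

The map $\Xi_{u_1}$ moves points by $O(A^{-2})$. So, after enlarging $A_0$ if necessary, $\pi$ is positive on a set $\{a=a_0,\ |w|=r_0\}$ with $a_0\neq0$. Hence $\nabla_{\mathbb S}p=0$. Then $\pi$ is rotation invariant in $w$, and $f^*$ is constant. This means $P=Q$, a contradiction. $\square$

*Proof of Corollary 1.* For large $N$, the candidates include one with $t=\lceil s/(d+1)\rceil$, $A=\lceil A_0\rceil$, and $\lambda$ within a factor of two of the value in Eq. (3). Clipping does not increase $\|f-f^*\|_0$. By Theorem 1, this candidate has error at most $CN^{-2s/(2s+d)}$ with probability at least $1-\delta/2$.

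For every clipped $f$, the variable $\ell_y(f)-\ell_y(f^*)$ is bounded by $C$ and has variance at most $C\mathcal E(f)$, where $C$ depends only on $\Lambda$ and the loss. Bernstein's inequality and a union bound over the $O(\log^3N)$ candidates give, with probability at least $1-\delta/2$,
$$
\mathcal E(\hat f)\le3\min_f\mathcal E(f)+C\,\frac{\log\log N+\log(2/\delta)}N ,
$$
where the minimum runs over the candidates. The last term is $o(N^{-2s/(2s+d)})$. $\square$
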